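\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{The Certificate Complexity of Probabilistic Lobbying,\\
Subset Sum, and Constrained Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of an optimal lobbying plan has to be guessed before the rest
can be computed in polynomial time. Suppose each voter offers a menu of options
with arbitrary integer prices, and the chosen options must satisfy $n$ linear
constraints with integer coefficients of absolute value at most~$\Delta$. We
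prove that a number of guessed bits polynomial in $n$ and $\log\Delta$ suffices,
however many voters there are. This covers probabilistic lobbying under strict
and average majority. For $n=1$ it gives \textsc{Subset Sum} certificates of
length polylogarithmic in the target, answering a question of Drucker, Nederlof,
and Santhanam and of W{\l}odarczyk. With an extra factor polylogarithmic in the
input size, the result extends to every explicitly given read-once dynamic
program with $n$ linear side constraints. The proofs rest on a structure theorem
for optimal $0/1$ solutions. The same method solves \textsc{Optimal Weighted
Lobbying} on $n$ issues in polynomial space and in time $2^{O(n\log^4 n)}$ times
a polynomial.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Informal Description of Price Rules}

An interest group that wants several bills passed must decide how much support
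to seek for each bill, and it must decide whom to pay. The first decision is a
short list of numbers. The second involves the whole electorate, and its parts
are entangled, because one payment moves a voter on many issues at once.

Christian et al.~\cite{CFRS} formalized this task as \textsc{Optimal Lobbying}.
Binkele-Raible et al.~\cite{BEF} gave a probabilistic model, in which larger
payments buy larger probabilities of a favorable vote. They proved that voter
bribery in this model is NP-complete, and they studied which parameters account
for its difficulty.

Here we measure that difficulty by the amount of search it requires. Imagine an
adviser with unlimited computing power, and a client, The Lobby, who sees the
whole instance but has only polynomial time. How long a message must the adviser
send for The Lobby to find a cheapest successful bribery? A list of all payments
grows with the number of voters. We want a message whose length is polynomial in
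the number of issues.

If voters could be bought fractionally, linear programming would suggest the
answer: put a value on each issue, and buy the voters whose price is below the
value of their support. For indivisible voters, every such rule can be wrong
about a large part of the electorate (Example~\ref{ex:run}). We show that two
changes repair it.
\begin{enumerate}
\item \emph{Derived issues.} We add a few artificial issues. A voter's effect on
each of them is the fractional part of a linear function of her effects on the
earlier issues.
\item \emph{Levels.} A voter's level is the first derived issue on which her
effect is not tiny. Each level has its own values for the issues.
\end{enumerate}
The resulting rule is right about all but a few voters, and the adviser can
name those individually.

\subsection{Organization and Overview of Results}

Section~\ref{sec:models} describes the models, and Section~\ref{sec:notions}
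collects the notions and the two published theorems that we use. Throughout, $n$
is the number of linear constraints, $\Delta\ge1$ bounds the absolute values of
their integer coefficients, and
\[
\kappa=n\lceil\log(4\Delta)\rceil .
\]
Logarithms are binary. Prices are arbitrary integers and do not enter~$\kappa$.

Section~\ref{sec:structure} proves the structure theorem sketched above
(Theorem~\ref{thm:rule}). Section~\ref{sec:cert} derives our main results.
Choosing one option per voter, subject to $n$ linear constraints and a budget,
has certificates of length $\kappa^{O(1)}$ (Theorem~\ref{thm:main}). The choices
may also be linked by any read-once dynamic program with $N$ productions; then
$(\kappa\log N)^{O(1)}$ bits suffice (Theorem~\ref{thm:dp}).
Table~\ref{tab:results} lists the consequences.

Section~\ref{sec:space} treats voters with only two options, that is, $0/1$
programs with $n$ equations. We solve these deterministically in polynomial
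space and in time $2^{O(\kappa\log^4\kappa)}$ times a polynomial
(Theorem~\ref{thm:space}). Section~\ref{sec:conclusions} states open problems.

\subsection{Related Work}

Bredereck et al.~\cite{BCH} analyzed \textsc{Optimal Lobbying} under many
parameters and showed that it is fixed-parameter tractable in the number of
issues. Such a result does not by itself yield short certificates, since a
verifier cannot afford an exponentially large table. The gap is already visible
for \textsc{Subset Sum} with target~$W$. Drucker, Nederlof, and
Santhanam~\cite{DNS} and W{\l}odarczyk~\cite{Wlo} asked whether it has
certificates of length polynomial in $\log W$. W{\l}odarczyk showed that this is
equivalent to the same question for $0/1$ programs parameterized by the number
of constraints, and he gave evidence against short certificates in permutation
groups. We know of no earlier answer.

For running times, Eisenbrand and Weismantel~\cite{EW} solve integer programs
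with bounded variables with parameter dependence $(n\Delta)^{O(n^2)}$. Chen,
Mao, and Zhang~\cite{CMZ1,CMZ2} recently made the exponent of $\Delta$ linear
in~$n$. The ILP Hypothesis of Rohwedder and W\k{e}grzycki~\cite{RW1} states that
dependence $2^{O(n^{2-\varepsilon})}$ is impossible for constant~$\Delta$.
Theorem~\ref{thm:space}, with their reduction to $0/1$ variables, contradicts
it, and on $0/1$ programs it needs only polynomial space. The polynomial-space
algorithm of~\cite{RW2} is for variables without upper bounds. Under the
Exponential Time Hypothesis, dependence $2^{o(n\log n)}$ is impossible even in
that setting~\cite{KPW}.

Our proofs build on several older ideas. Fractional parts of linear combinations
of constraints go back to Gomory~\cite{Gom}, and the algorithmic use of flat
directions to Lenstra~\cite{Len}. Dissociated sets and Bohr sets are standard in
additive combinatorics~\cite{TV}. Reserving a few elements to correct a rounding
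error is familiar from work on subset sums~\cite{SV,CFP}. We also use tree
contraction~\cite{MR}, a rebuilding schedule based on a binary
counter~\cite{BS}, and Savitch's recursion~\cite{Sav}. Using one short string
for all subproblems of a given depth is reminiscent of Nisan's
generator~\cite{Nis}.

\section{Models for Lobbying}
\label{sec:models}

\subsection{Basic Selection Problems}

A \emph{menu} is a nonempty finite set of options. An option $o$ has an
\emph{effect} $a_o\in\Z^n$ with $\|a_o\|_\infty\le\Delta$ and a \emph{price}
$c_o\in\Z$. A \emph{selection} takes one option from each menu. Its \emph{tally}
is the sum of the effects, and its price is the sum of the prices. Numbers are
written in binary.

\begin{description}
\item[Name:] \textsc{Menu Selection}.
\item[Given:] Disjoint menus with $N\ge2$ options in total, vectors
$b^-,b^+\in\Z^n$, and a budget~$B$.
\item[Question:] Is there a selection of price at most $B$ whose tally lies
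between $b^-$ and $b^+$ in every coordinate?
\end{description}

A menu with two options amounts to an \emph{item} that is either taken or not.

\begin{description}
\item[Name:] \textsc{Binary Selection}.
\item[Given:] Items $v=1,\dots,N$ with effects $a_v$ and prices $c_v$, and a
vector $b\in\Z^n$.
\item[Task:] Find a cheapest $x\in\{0,1\}^N$ with $\sum_v x_va_v=b$, if one
exists.
\end{description}

Prices are \emph{generic} if different sets of items have different total
prices. Replacing $c_v$ by $2^Nc_v+2^{v-1}$ makes the prices generic and
preserves all strict comparisons between sets. We call a $0/1$ vector
\emph{optimal} if it is cheapest among those with the same tally.

\begin{example}
\label{ex:run}
Let $n=1$ and $q\ge3$. Take $q-1$ items of effect $q+1$ and price~$1$, and $2q$
items of effect $q$ and price~$0$. Reduction modulo $q$ shows that the only way
to reach the tally $q^2-1$ is to take exactly the items of the first kind. Every
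rule of the form ``take $v$ if and only if $c_v<\lambda a_v$'' is wrong about at
least $q-1$ items, a number exponential in~$\kappa$.
\end{example}

\subsection{Bribery Methods and Evaluation Criteria}
\label{sec:plp}

In the model of~\cite{BEF} there are $m$ voters and $n$ issues. Each voter
supports each issue with a probability in $\{0,\frac1{k+1},\dots,1\}$, where $k$
is the \emph{discretization level}. An explicit table gives the price of raising
each probability to each higher value.

Under \emph{microbribery}, each pair of a voter and an issue is paid separately,
so each pair is a menu. Under \emph{voter bribery}, a payment to a voter is
split equally among the issues. Only shares that occur in her price table
matter, so she is a menu with at most $n(k+2)$ options.

The effects depend on the evaluation criterion, which uses a threshold~$t$.
\begin{itemize}
\item Under \emph{strict majority}, an issue is won if more than half of the
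voters have probability above~$t$. An effect records which probabilities
exceed~$t$, so $\Delta=1$.
\item Under \emph{average majority}, an issue is won if its average probability
exceeds~$t$. An effect records the probabilities multiplied by $k+1$, so
$\Delta=k+1$.
\end{itemize}
In both cases, winning a given set of issues within the budget is an instance of
\textsc{Menu Selection}. With \emph{issue weighting}, The Lobby may win any set
of issues of sufficient total weight.

The introduction of~\cite{BEF} also raises the probability of winning all the
votes. We say that the \emph{joint criterion} holds if, with all votes cast
independently, the probability that every issue receives a majority exceeds~$t$.

\textsc{Optimal Weighted Lobbying} is the deterministic problem in which each
voter has one price, for which she votes yes on everything, and every issue
needs a majority. In \textsc{Optimal Lobbying} all prices are equal.

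\section{Complexity-Theoretic and Geometric Notions}
\label{sec:notions}

A decision problem has \emph{certificates of length $f$} if there is a
deterministic polynomial-time verifier such that an instance $I$ is a
yes-instance exactly when the verifier accepts $I$ together with some string of
at most $f$ bits. The verifier reads all of~$I$.

A finite family of vectors is \emph{dissociated} if no nontrivial combination of
its members with coefficients in $\{-1,0,1\}$ vanishes. If $F$ is a maximal
dissociated subfamily of a family, then every member of the family is a
$\{-1,0,1\}$-combination of~$F$.

For real $\alpha$, let $\fr{\alpha}$ be the number in $[-\frac12,\frac12)$ that
is congruent to $\alpha$ modulo~$1$. Thus $|\fr\alpha|$ is the distance from
$\alpha$ to~$\Z$.

Besides standard linear programming, we use two published results.

\begin{theorem}[Flatness; see {\cite[Section~VII.8]{Bar}}]
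\label{thm:flat}
If a convex body in $\R^d$, $d\ge1$, contains no point of a full-rank lattice,
then some nonzero linear functional that is integral on the lattice varies by at
most $d^{5/2}$ on the body.
\end{theorem}

\begin{theorem}[\cite{EHK}, with one local constraint per block]
\label{thm:ehk}
\textsc{Menu Selection} with $b^-=b^+$ is solvable in time
$(2n\Delta)^{O(n^2)}|I|^{O(1)}$.
\end{theorem}

\section{Structural Results}
\label{sec:structure}

We work with integers $K\ge2$ and $R\ge1$ that satisfy
\begin{equation}
\label{eq:K}
2^K>(2KR+1)^n ,
\end{equation}
and we put
\[
Q=48K,\qquad M=100K^5,\qquad T=48nRN,
\]
where $N$ is an upper bound on the number of items. Note that $K>n$.

\subsection{Derived Issues}

A \emph{chain} is a sequence $\theta_1,\dots,\theta_j$ with
$\theta_i\in\mathbb{Q}^{n+i-1}$. For $u\in\Z^n$ it defines
\[
L_0(u)=u,\qquad s_i(u)=\fr{\theta_i\cdot L_{i-1}(u)},\qquad
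L_i(u)=\bigl(L_{i-1}(u),s_i(u)\bigr).
\]
We call $L_j(u)$ the \emph{lift} of~$u$. On $\R^n\times\R^j$ we use the norm
\[
\|(u,s)\|=\max\{\|u\|_\infty/R,\ Q\|s\|_\infty\}.
\]
The chain is \emph{proper} if for each $i\le j$ there is a $u_i\in\Z^n$ with
$\|L_{i-1}(u_i)\|\le1$ and $|s_i(u_i)|\ge\frac14$.

\begin{example}[continuing Example~\ref{ex:run}]
For $\theta_1=1/q$, the two effects lift to $(q+1,1/q)$ and $(q,0)$. With
$\lambda=(-1,q(q+3))$, the rule ``take $v$ if and only if
$c_v<\lambda\cdot L_1(a_v)$'' makes no mistake.
\end{example}

\begin{lemma}
\label{lem:lift}
Let $\theta_1,\dots,\theta_j$ be a chain.
\begin{enumerate}
\item[(a)] If an integer combination $(u,s)$ of lifts has
$\|s\|_\infty<\frac12$, then it equals $L_j(u)$.
\item[(b)] No $K$ lifts of norm at most $1$ are dissociated.
\item[(c)] For each $\theta\in\R^{n+j}$ there is a $\theta'\in[0,1)^{n+j}$ with
$\theta'\cdot L_j(u)\equiv\theta\cdot L_j(u)\pmod 1$ for all $u\in\Z^n$.
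\item[(d)] If the chain is proper, then $j<K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that the first $n+i-1$ coordinates form $L_{i-1}(u)$. By linearity,
the next coordinate is congruent to $\theta_i\cdot L_{i-1}(u)$ modulo~$1$. Its
absolute value is below $\frac12$, so it equals $s_i(u)$.

(b) Let the lifts be those of $u_1,\dots,u_K$. The $2^K$ subset sums of the
$u_l$ lie in $[-KR,KR]^n$. By~\eqref{eq:K} two of them coincide, which gives a
nontrivial relation $\sum_l\varepsilon_lu_l=0$ with
$\varepsilon_l\in\{-1,0,1\}$. The last $j$ coordinates of
$\sum_l\varepsilon_lL_j(u_l)$ have absolute value at most $K/Q<\frac12$. By~(a),
this sum is $L_j(0)=0$.

(c) The functional $(-\theta_i,1,0,\dots,0)$ is integral on all lifts. Subtract
integer multiples of these functionals from $\theta$, in the order
$i=j,\dots,1$. Then reduce the first $n$ coordinates modulo~$1$.

(d) Suppose $j\ge K$, and take $u_1,\dots,u_K$ from the definition of a proper
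chain. As in~(b), there is a nontrivial relation $\sum_l\varepsilon_lu_l=0$. Let
$i$ be least with $\varepsilon_i\ne0$. For $l\ge i$ we have
$\|L_{i-1}(u_l)\|\le1$, so (a) gives $\sum_l\varepsilon_lL_{i-1}(u_l)=0$.
Applying $\theta_i$ shows that $\sum_l\varepsilon_ls_i(u_l)$ is an integer. But
the term with $l=i$ has absolute value in $[\frac14,\frac12]$, and the other
terms have absolute values summing to at most $K/Q=\frac1{48}$.
\end{proof}

\subsection{Finding a New Derived Issue}

The next lemma is the core of the paper. Think of $x^\circ$ as the set of items
on which an optimal vector disagrees with a price rule. The lemma finds a
nontrivial derived issue on which these items have a small total absolute
effect, however many of them there are.

\begin{lemma}
\label{lem:key}
Let $\|\cdot\|$ be a norm on $\R^d$, and let $G$ be a nonzero rational matrix
with columns $g_v\in\R^d$, $v\in C$. Let $\gamma\in\R_{\ge0}^C$ and
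$x^\circ\in\{0,1\}^C$. Assume that
\begin{enumerate}
\item[(i)] $\|g_v\|\le1/M$ for all $v$, and no $K$ columns are dissociated;
\item[(ii)] $\|Gx^\circ\|\le1$, and $\gamma\cdot x>\gamma\cdot x^\circ$ for
every other $x\in\{0,1\}^C$ with $Gx=Gx^\circ$.
\end{enumerate}
Put $Z_\Gamma=\{x\in[0,1]^C:\gamma\cdot x\le\Gamma,\ \|Gx\|\le1\}$. If
$0\le\Gamma\le2\gamma\cdot x^\circ$, then there are $\theta\in\R^d$ and
$z\in\Z^C$ such that
\begin{gather}
\label{eq:witness}
\|Gz\|\le1\quad\text{and}\quad|\fr{\theta\cdot Gz}|\ge\tfrac13,\\
\label{eq:mass}
\sum_{v\in C}|\fr{\theta\cdot g_v}|\,x_v\le M\quad\text{for all }x\in Z_\Gamma.
\end{gather}
\end{lemma}

\begin{proof}
Let $U$ be the column space of $G$, and let $\ball$ be its unit ball. Linearly
independent columns are dissociated, so $\dim U<K$.

Put $J=20K^4$, and call $v$ \emph{cheap} if $\gamma_v\le\Gamma/(4JK)$. Choose
$J$ \emph{blocks} one after another, each a maximal set of unused cheap indices
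whose columns are dissociated. (Blocks may be empty.) Let $C'$ be the set of
cheap indices left over. Each block has fewer than $K$ elements, so all blocks
together have $\gamma$-cost at most $\Gamma/4$. Each $g_v$ with $v\in C'$ is a
$\{-1,0,1\}$-combination of the columns of any one block.

For $x\in Z_\Gamma$, let $x'$ agree with $x$ on $C'$ and vanish elsewhere. The
coordinates of $x$ outside $C'$ sum to at most $4JK+JK=M$. Hence $\|Gx'\|\le2$,
and those coordinates contribute at most $M/2$ to~\eqref{eq:mass}. Since
$60K^3\le M/2$, it suffices to establish~\eqref{eq:witness} and
\begin{equation}
\label{eq:goal}
\sum_{v\in C'}|\fr{\theta\cdot g_v}|\,x_v\le60K^3
\quad\text{for all }x\in Z_\Gamma .
\end{equation}
Let $Y$ be the set of all $y\in[0,1]^C$ that are supported on $C'$ and satisfy
$\gamma\cdot y\le\Gamma/4$. It contains $x'/4$ for every $x\in Z_\Gamma$, and it
is closed under setting coordinates to zero. Let $\Lambda$ be the lattice
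generated by the $g_v$ with $v\in C'$. We distinguish three cases.

\medskip\noindent
\emph{Case 1: $GY$ does not contain $3\ball$.}
By separation in $U$, there is a $\theta$ with
$\max_{p\in\ball}\theta\cdot p=1$ and $\theta\cdot Gy\le3$ for all $y\in Y$. For
$x\in Z_\Gamma$, let $x^+$ retain the coordinates of $x'$ with
$\theta\cdot g_v>0$. Then $x^+/4\in Y$, so
\[
\sum_{v\in C'}|\theta\cdot g_v|\,x_v=2\,\theta\cdot Gx^+-\theta\cdot Gx'\le24+2 .
\]
This gives~\eqref{eq:goal}. Take $p\in\ball$ with $\theta\cdot p=1$. Write $p/2$
as a real combination of fewer than $K$ columns, and round the coefficients to
get~$z$. Then $\|Gz-p/2\|\le K/(2M)\le\frac16$, which gives~\eqref{eq:witness}.

\medskip\noindent
\emph{Case 2: $GY\supseteq3\ball$, and some column $g_v$ is not in $\Lambda$.}
The lattice $\Lambda$ spans~$U$. Hence some $\theta$ in its dual lattice has
$\theta\cdot g_v\in\mathbb{Q}\setminus\Z$. After multiplying $\theta$ by a
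suitable integer, we have $|\fr{\theta\cdot g_v}|\ge\frac13$. Let $z$ be the
$v$th unit vector. The left side of~\eqref{eq:goal} is zero.

\medskip\noindent
\emph{Case 3: $GY\supseteq3\ball$, and all columns are in $\Lambda$.}
Now $C'$ indexes a nonzero column, so no block is empty. Let $F\subseteq C'$
index a maximal dissociated subfamily, and let $G_F$ be the corresponding
submatrix. For $v\in C'$, fix $\varphi_v\in\{-1,0,1\}^F$ with
$G_F\varphi_v=g_v$. For $y$ supported on $C'$, write
$\varphi(y)=\sum_vy_v\varphi_v$. Thus $G_F\varphi(y)=Gy$ and $\Lambda=G_F\Z^F$.

We turn the blocks into switches. To each pair
$(v,\sigma)\in F\times\{-1,1\}$ assign $10K^3$ blocks of its own. In each of
them, write $\sigma g_v$ as a $\{-1,0,1\}$-combination. The \emph{initial state}
of the block takes the indices with coefficient~$-1$. \emph{Switching} the block
takes those with coefficient $+1$ instead, which adds $\sigma g_v$ to the sum.
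As $|F|<K$, some block is unassigned; on one such block take the complement
of~$x^\circ$. Let $x^{\rm in}$ be the $0/1$ vector given by these initial
choices, with zeros elsewhere, and put $p=Gx^\circ-Gx^{\rm in}$. Then
$p\in\Lambda$ and $\|p\|\le1+JK/M\le2$.

Consider the polytope
\[
\D=\varphi(Y)+[-9K^3,9K^3]^F
\]
and its fibers $\D_{p'}=\{\xi\in\D:G_F\xi=p'\}$. These are nonempty for all
$p'\in3\ball$.

We claim that $\D_p$ contains no integer point. Suppose that $\xi$ is one, and
take $y\in Y$ with $\|\xi-\varphi(y)\|_\infty\le9K^3$. Minimize $\gamma$ over
the points of $[0,1]^{C'}$ with image $\varphi(y)$. An optimal vertex has at
most $|F|$ fractional coordinates. Rounding them down gives a $0/1$ vector
$\hat y\in Y$ with $\|\xi-\varphi(\hat y)\|_\infty\le10K^3$. Start from
$x^{\rm in}+\hat y$ and switch blocks so as to add
$G_F(\xi-\varphi(\hat y))$. The result is a $0/1$ vector with image
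$Gx^{\rm in}+G_F\xi=Gx^\circ$. It differs from $x^\circ$ on the complemented
block, and its cost is at most $\Gamma/4+\Gamma/4\le\gamma\cdot x^\circ$. This
contradicts~(ii) and proves the claim.

The affine space $\{\xi:G_F\xi=p\}$ contains an integer point, since
$p\in\Lambda$, and $\D_p$ has nonempty interior in this space. By the claim, the
space has positive dimension. Apply Theorem~\ref{thm:flat} with the lattice
$\Z^F\cap\ker G_F$. This lattice is a direct summand of $\Z^F$, so the resulting
functional extends to some $w\in\Z^F$. Thus $w$ is nonzero on $\ker G_F$ and
varies by at most $K^3$ on~$\D_p$.

The variation of $w$ on $\D_{p'}$ is a nonnegative concave function of
$p'\in3\ball$. Since $p=\frac23\cdot\frac{3p}2+\frac13\cdot0$, its value at $0$
is at most $3K^3$. As $0\in\D_0$, we obtain
\begin{equation}
\label{eq:zero}
|w\cdot\xi|\le3K^3\quad\text{for all }\xi\in\D_0 .
\end{equation}
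The concave function $p'\mapsto\max\{w\cdot\xi:\xi\in\D_{p'}\}$ has a
supergradient $\lambda$ at~$0$, because $0$ is in the relative interior of its
domain. Put $\omega=w-G_F^{\top}\lambda$. Then
\begin{equation}
\label{eq:omega}
\omega\cdot\xi\le3K^3\quad\text{for all }\xi\in\D .
\end{equation}
Since $\D$ contains $[-9K^3,9K^3]^F$, it follows that $\|\omega\|_1\le\frac13$.

Set $\theta=-\lambda$ and $\mu_v=\omega\cdot\varphi_v$ for $v\in C'$. Then
$\mu_v\equiv\theta\cdot g_v\pmod1$, and \eqref{eq:omega} gives
$\mu\cdot y\le3K^3$ for all $y\in Y$. Given $x\in Z_\Gamma$, let $y=x'/4$, and
choose $\tilde y\in Y$ with $G\tilde y=-Gy$. The point
$\varphi((y+\tilde y)/2)$ lies in $\D_0$, where $\omega$ and $w$ agree.
By~\eqref{eq:zero}, $\mu\cdot y\ge-6K^3-\mu\cdot\tilde y\ge-9K^3$. If $y^+$
retains the coordinates of $y$ with $\mu_v>0$, then
\[
\sum_{v\in C'}|\mu_v|\,y_v=2\,\mu\cdot y^+-\mu\cdot y\le15K^3 .
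\]
This proves~\eqref{eq:goal}.

Finally, choose $\zeta\in\ker G_F$ with $w\cdot\zeta=\frac12$, and round it to
$z\in\Z^F$. Then $\|G_Fz\|\le K/(2M)\le1$. Moreover, $\omega\cdot\zeta=\frac12$
and $\|\omega\|_1\le\frac13$ give $|\omega\cdot z-\frac12|\le\frac16$. Since
$\theta\cdot G_Fz\equiv\omega\cdot z\pmod1$, this proves~\eqref{eq:witness}.
\end{proof}

\subsection{Price Rules}
\label{sec:rules}

We apply Lemma~\ref{lem:key} twice, both times in the following setting. The
items have generic prices and nonzero effects, and $x^*$ is optimal. The chain
$\theta_1,\dots,\theta_j$ is proper, and $C$ is a nonempty set of items whose
lifts $h_v=L_j(a_v)$ have norm at most $1/M$. Let $H$ be the matrix with these
columns. In products with $H$, vectors are restricted to~$C$.

For a point $p\in H[0,1]^C$, let $\lambda$ be an optimal dual solution for the
equations of the linear program
\begin{equation}
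\label{eq:lp}
\min\{c\cdot x:Hx=p,\ x\in[0,1]^C\}.
\end{equation}
For $v\in C$, let $y_v=1$ if $c_v<\lambda\cdot h_v$, and $y_v=0$ otherwise. Put
\[
g_v=(1-2y_v)h_v,\qquad\gamma_v=|c_v-\lambda\cdot h_v|,\qquad
x^\circ_v=|x^*_v-y_v| .
\]

\begin{lemma}
\label{lem:step}
Suppose that $\|p-Hx^*\|\le\frac12$. Then $\|Gx^\circ\|\le1$. Moreover, for each
$\Gamma\in[0,2\gamma\cdot x^\circ]$ there are $\theta\in[0,1)^{n+j}$
satisfying~\eqref{eq:mass} and $u\in\Z^n$ with $\|L_j(u)\|\le1$ and
$|\fr{\theta\cdot L_j(u)}|\ge\frac13$.
\end{lemma}

\begin{proof}
Hypothesis~(i) of Lemma~\ref{lem:key} follows from Lemma~\ref{lem:lift}(b).

Fewer than $K$ items have $\gamma_v=0$. Otherwise their lifts would satisfy a
nontrivial $\{-1,0,1\}$-relation, and so would their prices
$c_v=\lambda\cdot h_v$, contrary to genericity. By complementary slackness, an
optimal solution of~\eqref{eq:lp} agrees with $y$ on all other items. Hence
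$\|p-Hy\|\le K/M$, and $\|Gx^\circ\|=\|Hx^*-Hy\|\le1$.

Flipping $y$ on the support of a $0/1$ vector $x$ gives a vector with image
$Hy+Gx$ and price $c\cdot y+\gamma\cdot x+\lambda\cdot Gx$. Its tally is the
first $n$ coordinates of its image. So the rest of hypothesis~(ii) follows from
the optimality of $x^*$ and genericity.

Now apply Lemma~\ref{lem:key}. By Lemma~\ref{lem:lift}(a), $Gz$ is a lift. By
Lemma~\ref{lem:lift}(c), we may take $\theta\in[0,1)^{n+j}$.
\end{proof}

We will round $\theta$ down to multiples of $1/T$. A vector $h$ with $\|h\|\le1$
has $\|h\|_1\le nR+1$, so
\begin{equation}
\label{eq:round}
\text{rounding changes $\theta\cdot h$ by at most $1/(24N)$.}
\end{equation}

For the structure theorem, let $R=M\Delta$, and let $K\ge2$ be least such that
\eqref{eq:K} holds. Then $K=O(\kappa\log\kappa)$.

\begin{theorem}
\label{thm:rule}
Let at most $N$ items have generic prices and nonzero effects, and let $x^*$ be
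optimal. There are a chain $\theta_1,\dots,\theta_j$ with $j<K$ and vectors
$\lambda_1,\dots,\lambda_j$ with the following properties.
\begin{enumerate}
\item Every item $v$ has an index $i$ with $|s_i(a_v)|>1/(QM)$. Call the least
such $i$ its \emph{level}.
\item For all but $O(K^{12})$ items $v$, if $i$ is the level of $v$, then
\[
x^*_v=1\iff c_v<\lambda_i\cdot L_{i-1}(a_v).
\]
\item The entries of each $\theta_i$ are multiples of $1/T$ in $[0,1]$.
\item For each $i$ there is a set of fewer than $K$ items such that $\lambda_i$
is the unique vector in the span of their lifts $L_{i-1}(a_v)$ that satisfies
$\lambda_i\cdot L_{i-1}(a_v)=c_v$ for all of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with the empty chain. Suppose that a proper chain of length $j$ has been
built, and that the set $C$ of items without a level is nonempty. The lifts of
these items have norm at most $1/M$.

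Take $p=Hx^*$ in~\eqref{eq:lp}, and let $\lambda_{j+1}=\lambda$ be the dual
solution of an optimal basis, chosen in the column space of~$H$. The basis has
fewer than $K$ columns, which gives property~4. Apply Lemma~\ref{lem:step} with
$\Gamma=\gamma\cdot x^\circ$, so that $x^\circ\in Z_\Gamma$. Round the resulting
$\theta$ down to get $\theta_{j+1}$. By~\eqref{eq:round}, the extended chain is
proper, and
\[
\sum_{v\in C}|s_{j+1}(a_v)|\,|x^*_v-y_v|\le M+1 .
\]
Each item of level $j+1$ with $x^*_v\ne y_v$ contributes more than $1/(QM)$ to
this sum. So there are at most $(M+1)QM=O(K^{11})$ such items.

By Lemma~\ref{lem:lift}(d), the construction stops after fewer than $K$ steps.
\end{proof}

\section{Certificate Complexity Results}
\label{sec:cert}

Table~\ref{tab:results} summarizes this section. The lobbying entries hold for
both bribery methods.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|}
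\hline
Problem & Certificate length polynomial in & Thm./Cor.\\ \hline\hline
\textsc{Menu Selection} & $n$, $\log\Delta$ & \ref{thm:main}\\ \hline
Lobbying, strict majority & $n$ & \ref{cor:lobby}\\ \hline
Lobbying, average majority & $n$, $\log(k+2)$ & \ref{cor:lobby}\\ \hline
Lobbying, joint criterion & $n$, $k$, $\log m$ & \ref{cor:lobby}\\ \hline
\textsc{Subset Sum}, \textsc{Knapsack} & $\log W$ & \ref{cor:ss}\\ \hline
Read-once dynamic programs & $n$, $\log\Delta$, $\log N$ & \ref{thm:dp}\\ \hline
\end{tabular}
\caption{Upper bounds on certificate length}
\label{tab:results}
\end{table}

\subsection{Voter Bribery and Menu Selection}

The rule of Theorem~\ref{thm:rule} can be evaluated on any item, whether or not
it was among the items for which the rule was made. So a verifier can use the
rule without knowing which items matter.

\begin{theorem}
\label{thm:decoder}
There is a polynomial-time \emph{decoder} that maps a family of menus with
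$N\ge2$ options, together with a bit string, to a selection, and that has the
following property. For every subfamily $\mathcal M'$ and every selection
$\sigma$ from $\mathcal M'$, some string of $O(\kappa^{13}\log^2N)$ bits yields
a selection whose restriction to $\mathcal M'$ has the same tally as $\sigma$
and no greater price.
\end{theorem}

\begin{proof}
The decoder runs a knockout tournament with $\lceil\log N\rceil$ rounds in every
menu. In each round it pairs up the surviving options of each menu in a fixed
order; an unpaired option survives. A pair $(o,o')$ becomes an item with effect
$a_{o'}-a_o$ and price $c_{o'}-c_o$. The decoder makes the prices of all these
items generic. It then computes one bit per item, and keeps $o'$ if the bit is
$1$ and $o$ otherwise.

An item of effect zero gets the bit $1$ exactly when its price is negative. For
the other items, the string supplies a rule as in Theorem~\ref{thm:rule}, with
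$2\Delta$ in place of~$\Delta$. It lists the $\theta_i$, the items that
determine the $\lambda_i$, and the exceptional items, whose bits are reversed.
An item without a level gets the bit~$0$, as do all items if the string is
malformed. One rule takes
\[
O(K^2\log T+K^{12}\log N)=O(\kappa^{13}\log N)
\]
bits. All lifts have denominators dividing $T^K$, so the rule can be evaluated
exactly in polynomial time.

We maintain a selection of survivors from $\mathcal M'$ with the tally of
$\sigma$ and no greater price. In a given round, let $V'$ be the set of pairs
that contain a selected option. These pairs lie in different menus, and the
selection defines a $0/1$ vector on~$V'$. Replace this vector by the optimal one
with the same tally. This preserves the tally of the selection and does not
increase its original price. Take the rule that Theorem~\ref{thm:rule} gives for
the items of nonzero effect in~$V'$. Under this rule the new selection survives
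the round. After the last round each menu has one survivor, and the theorem
follows.
\end{proof}

\begin{theorem}
\label{thm:main}
\textsc{Menu Selection} has certificates of length $\kappa^{O(1)}$.
\end{theorem}

\begin{proof}
If $N<2^{\kappa^3}$, the verifier decodes a selection and checks its tally and
price. By Theorem~\ref{thm:decoder}, $O(\kappa^{19})$ bits suffice.

If $N\ge2^{\kappa^3}$, the verifier solves the instance itself. Intersect each
interval $[b^-_i,b^+_i]$ with $[-N\Delta,N\Delta]$, and reject if the result is
empty. For each $i$, add $b^+_i-b^-_i$ menus that offer the zero vector and the
$i$th unit vector, both at price zero. Then require the tally~$b^+$. Since
$\Delta\le N$, the new instance has polynomial size. The time bound of
Theorem~\ref{thm:ehk} is $2^{O(\kappa^3)}|I|^{O(1)}$, which is polynomial in
this case.
\end{proof}

\begin{corollary}
\label{cor:lobby}
Under voter bribery and under microbribery, probabilistic lobbying has
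certificates of length polynomial in
\begin{enumerate}
\item $n$, for strict majority, with or without issue weighting;
\item $n$ and $\log(k+2)$, for average majority, with or without issue
weighting;
\item $n$, $k$, and $\log m$, for the joint criterion.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two claims, spend $n$ bits on the set of issues to be won, and
apply Theorem~\ref{thm:main} to the menus of Section~\ref{sec:plp}.

For the third claim, use $0/1$ effects of dimension $n(k+2)$, so that the tally
counts the voters at each probability value on each issue. The tally determines
the generating polynomial $\prod_v(1-p_v+p_vX)$ of the yes-votes on an issue,
where $p_v$ is the probability that voter $v$ supports it. Hence the tally
determines the probability of winning all issues, and this probability can be
computed in polynomial time. Apply Theorem~\ref{thm:decoder}.
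\end{proof}

\begin{corollary}
\label{cor:ss}
\textsc{Subset Sum} with positive integers and target $W$, and
\textsc{Knapsack} with capacity $W$ and arbitrary profits, have certificates of
length polynomial in $\log W$. Feasibility of $0/1$ programs with $n$
constraints has certificates of length polynomial in $n$ and $\log\Delta$.
\end{corollary}

\begin{proof}
These are cases of \textsc{Menu Selection} with two options per menu. For the
first two problems, discard the items larger than $W$ and take $n=1$ and
$\Delta=W$. Profits become negative prices.
\end{proof}

\subsection{Lobbying with Dependent Choices}

So far each voter could be approached independently of the others. We now allow
dependencies that are described by a dynamic program.

A \emph{dynamic program} has a set of states, a start state, and an explicit
list of $N\ge2$ \emph{productions}. A production replaces a state by a sequence
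of at most two states, and it has an effect and a price. A \emph{derivation} is
a finite tree of productions that expands the start state until no state is
left. Its tally and its price are the sums over its nodes. The program is
\emph{read-once} if no derivation expands the same state twice.

For example, the source-to-sink paths of a directed acyclic graph are the
derivations of a read-once program with one state per vertex. The usual dynamic
programs over trees are also read-once. They can express, for instance, that a
legislator may be approached only if her superior has been paid. Prescribing the
tally normally multiplies the number of states by $(2N\Delta+1)^n$.

\begin{theorem}
\label{thm:dp}
The following problem has certificates of length $(\kappa\log N)^{O(1)}$: given
a read-once dynamic program, vectors $b^-,b^+$, and a budget $B$, is there a
derivation of price at most $B$ with tally between $b^-$ and~$b^+$?
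\end{theorem}

\begin{proof}
A \emph{fragment} is a nonempty tree of productions, rooted at any state, that
leaves at most two states unexpanded. These states are its \emph{holes}. Its
\emph{type} is its root state together with its sequence of holes. There are
$O(N^3)$ types.

The verifier stores at most one fragment per type and works in stages
$0,1,\dots,\lceil16\ln N\rceil$. In stage~$0$, the menu of a type consists of
the productions of that type. In a later stage, it consists of the stored
fragment of that type, if any, and of all fragments of that type obtained by
plugging one stored fragment into a hole of another. Empty menus are ignored. In
each stage the verifier runs the decoder of Theorem~\ref{thm:decoder} and stores
the selected fragments. At the end it checks the fragment stored for the start
state with no holes.

Fragment sizes at most double in each stage, so they remain polynomial in~$N$.
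Each stage therefore has $N^{O(1)}$ options, with effects bounded by
$N^{O(1)}\Delta$. So the verifier runs in polynomial time and reads
$(\kappa\log N)^{O(1)}$ bits. It accepts only after finding a valid derivation.

Conversely, fix a derivation $\mathcal T$ that meets the requirements. It has at
most $N$ nodes. We define partitions $\mathcal P_0,\mathcal P_1,\dots$ of
$\mathcal T$ into fragments, beginning with the single nodes. Suppose that
$\mathcal P_i$ has $p\ge2$ parts. They form a tree with at most two children per
node. At least $(p-1)/2\ge p/4$ non-root parts have at most one child. The edge
from such a part to its parent meets at most three other edges, so these edges
contain a matching of size at least $p/16$. Merge along the matching to get
$\mathcal P_{i+1}$. Each merged part has at most two holes. After
$\lceil16\ln N\rceil$ steps a single part remains; once that happens, we keep
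the partition unchanged.

Because the program is read-once, the parts of $\mathcal P_i$ have distinct
types. We choose the certificate so that the fragments stored for these types
after stage $i$ together have the tally of $\mathcal T$ and no greater price. In
stage~$0$, the productions of $\mathcal T$ form such a selection from the menus
of these types. In stage $i+1$, we obtain such a selection by plugging together
the fragments stored for the parts of $\mathcal P_i$, following the merges. In
either case, Theorem~\ref{thm:decoder}, applied to this subfamily of menus,
provides the required string. After the last stage, the stored fragment is a
derivation with the tally of $\mathcal T$ and no greater price.
\end{proof}

\section{Parameterized Complexity in Polynomial Space}
\label{sec:space}

Trying all certificates takes polynomial space, but the exponent of the running
time is a high power of~$\kappa$. For \textsc{Binary Selection} we can make the
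exponent nearly linear. The algorithm computes the derived issues itself and
guesses only rough values of their tallies.

We make the prices generic and settle the items of effect zero by the signs of
their prices. If the instance is feasible, $x^*$ denotes its optimum. In this
section we put
\[
\ell=\lfloor\log K\rfloor,\qquad\rho=24QK^2M,\qquad r=\rho^{\ell+2},\qquad
R=4r\Delta,
\]
and let $K\ge2$ be least such that \eqref{eq:K} holds. Since
$\log r=O(\log^2K)$, we have $K=O(\kappa\log^2\kappa)$.

\begin{lemma}
\label{lem:search}
Let a proper chain of length $j$, a set $C$, and the matrix $H$ be as in
Section~\ref{sec:rules}, and let $\tau$ be a rational vector. There is a
procedure, using polynomial space and time $2^{O(K)}$ times a polynomial, that
either fails or returns $y\in\{0,1\}^C$ and a vector $\theta_{j+1}$ that keeps
the chain proper. The entries of $\theta_{j+1}$ are multiples of $1/T$ in
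$[0,1]$. If $\|\tau-Hx^*\|\le\frac14$, then the procedure does not fail, and
\begin{equation}
\label{eq:3M}
\sum_{v\in C}|s_{j+1}(a_v)|\,|x^*_v-y_v|\le3M .
\end{equation}
\end{lemma}

\begin{proof}
Use linear programming to find $p\in H[0,1]^C$ with $\|p-\tau\|\le\frac14$, and
compute $y$, $G$, and $\gamma$ from~\eqref{eq:lp}.

Cover $[0,1]^{n+j}$ by the $(48nR)^n=2^{O(K)}$ \emph{cells}
\[
\theta^0+[0,1/(48nR)]^n\times[0,1]^j,
\]
where the first $n$ entries of $\theta^0$ are multiples of $1/(48nR)$ in $[0,1)$
and its other entries are zero. If $\theta$ lies in this cell and $\|h\|\le1$,
then $|(\theta-\theta^0)\cdot h|\le\frac1{24}$. Call the cell \emph{good} if
some $u\in\Z^n$ has $\|L_j(u)\|\le1$ and
$|\fr{\theta^0\cdot L_j(u)}|\ge\frac7{24}$. This can be tested by trying
$(2R+1)^n$ vectors~$u$. Every rational point of a good cell keeps the chain
proper.

Let $w_v$ be an integer nearest to $\theta^0\cdot g_v$. For $\theta$ in the cell
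we have $|\theta\cdot g_v-w_v|\le\frac{13}{24}$, and therefore
\[
|\fr{\theta\cdot g_v}|\le|\theta\cdot g_v-w_v|\le2\,|\fr{\theta\cdot g_v}| .
\]
For each good cell and each $\Gamma\in\{i\gamma_v:v\in C,\ 0\le i\le N\}$, test
whether there are $\theta$ in the cell and $\beta\in\R^C$ with
\[
\beta_v\ge|\theta\cdot g_v-w_v|\quad(v\in C),\qquad
\max_{x\in Z_\Gamma}\beta\cdot x\le2M .
\]
Dualizing the maximum turns this into a linear system of polynomial size. Take a
solution for the largest $\Gamma$ that passes a test, and round $\theta$ down to
multiples of $1/T$. The rounded vector stays in its cell; return it as
$\theta_{j+1}$. Fail if there is no $p$ or if no test is passed.

Suppose that $\|\tau-Hx^*\|\le\frac14$, so that Lemma~\ref{lem:step} applies.
Some listed $\Gamma$ lies between $\gamma\cdot x^\circ$ and
$2\gamma\cdot x^\circ$: take zero, or a suitable multiple of the largest
$\gamma_v$ with $x^\circ_v=1$. For this $\Gamma$, the vector $\theta$ of
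Lemma~\ref{lem:step} lies in a good cell and passes the test. Hence the chosen
$\Gamma$ is at least $\gamma\cdot x^\circ$, so $x^\circ\in Z_\Gamma$. Now
\eqref{eq:3M} follows from the test and~\eqref{eq:round}.
\end{proof}

Guessing all of $\tau$ anew in each round would take about $K^2$ guesses. We
avoid this by imposing stricter thresholds on older derived issues, so that
their tallies rarely need to be updated.

\begin{theorem}
\label{thm:space}
\textsc{Binary Selection} can be solved deterministically in polynomial space
and time $2^{O(\kappa\log^4\kappa)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Let $2^{\nu(j)}$ be the largest power of two that divides $j$, and let
$I_j=\{j-2^{\nu(j)}+1,\dots,j\}$. Let $C_0$ be the set of all items. The
algorithm builds a prediction $\hat x$ of $x^*$. As long as
$C_{j-1}\ne\emptyset$, it performs round~$j$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:search} to $C_{j-1}$, with the estimate $\tau$
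defined below, to get $\theta_j$ and~$y^j$. On failure, abandon the branch.
\item Remove each item $v$ that has $|s_i(a_v)|>\rho^{-\nu(j)-1}$ for some
$i\in I_j$, and set $\hat x_v=y^i_v$ for the least such~$i$. The remaining items
form~$C_j$.
\item For each $i\in I_j$, branch over all multiples $e_{i,j}$ of $1/(8Q)$ in
$[-3M,3M]$.
\end{enumerate}
After round $j\ge0$, the first $n$ coordinates of $\tau$ are
$b-\sum_{v\notin C_j}\hat x_va_v$. For $1\le i\le j$, let $j'\le j$ be the last
round with $i\in I_{j'}$, and put
\begin{equation}
\label{eq:tau}
\tau_{n+i}=e_{i,j'}+\sum_{v\in C_{j'}}s_i(a_v)\,y^i_v
-\sum_{v\in C_{j'}\setminus C_j}s_i(a_v)\,\hat x_v .
\end{equation}
Every $v\in C_j$ has $\|L_j(a_v)\|\le\max\{\Delta/R,Q/\rho\}\le1/M$, as
Lemma~\ref{lem:search} requires. By Lemma~\ref{lem:lift}(d), each branch has
fewer than $K$ rounds.

\medskip\noindent
\emph{A branch with few errors.}
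Follow a branch on which each $e_{i,j}$ is within $1/(8Q)$ of
$\sum_{v\in C_j}s_i(a_v)(x^*_v-y^i_v)$. We show by induction that $\tau$ is
always within $\frac14$ of $\sum_{v\in C_j}x^*_vL_j(a_v)$. This is clear for
$j=0$. If it holds before each of the first $j$ rounds, then \eqref{eq:3M} holds
in these rounds, and in particular the required choices in step~3 exist.

By~\eqref{eq:3M}, a round $j''\le j$ makes at most $3KM\rho^{\nu(j'')+1}$ wrong
predictions. The total number of wrong predictions is thus at most
$3K^2M\rho^{\ell+1}\le r$. So the first $n$ coordinates of $\tau$ have error at
most $r\Delta=R/4$.

Now consider~\eqref{eq:tau}, and write $\nu=\nu(j')$. We have $j<j'+2^\nu$,
because $I_{j'+2^\nu}$ contains $I_{j'}$. Hence every round $j''$ with
$j'<j''\le j$ has $\nu(j'')<\nu$. These rounds make at most $3K^2M\rho^\nu$
wrong predictions in total. Each of them concerns an item of $C_{j'}$, for which
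$|s_i(a_v)|\le\rho^{-\nu-1}$. So the error in~\eqref{eq:tau} is at most
\[
\frac1{8Q}+\frac{3K^2M}{\rho}=\frac1{4Q}.
\]
This completes the induction. On this branch, the final $\hat x$ differs from
$x^*$ in at most $r$ places.

\medskip\noindent
\emph{Correcting the errors.}
At the end of each branch, we search a set of vectors that includes all those
within distance $r$ of $\hat x$, and we keep the cheapest one with tally~$b$.

If $N\ge2^K$, scan the items and tabulate the least change of price for each
change of tally in $[-r\Delta,r\Delta]^n$. By~\eqref{eq:K} there are at most
$2^K\le N$ such changes, so this takes polynomial time and space.

If $N<2^K$, use recursion. To find the cheapest set of at most $2^d$ flips in an
interval of items with a given change of tally, try all splits of the interval
and all changes of tally for its first part. Allow at most $2^{d-1}$ flips in
each part. The case $d=0$ is solved by inspection. Start with
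$d=\lceil\log r\rceil=O(\log^2K)$. The change of tally for a first part lies in
$[-r\Delta,r\Delta]^n$, so each call makes $2^{O(K)}$ recursive calls. This
takes polynomial space and time $2^{O(K\log^2K)}|I|^{O(1)}$.

\medskip
The algorithm returns the cheapest feasible vector found on any branch, or
reports that there is none. A branch makes at most
$\sum_{j\le K}|I_j|\le K(\ell+1)$ guesses, each among $K^{O(1)}$ values. So
there are $2^{O(K\log^2K)}$ branches, and depth-first search visits them in
polynomial space. Finally, $K\log^2K=O(\kappa\log^4\kappa)$.
\end{proof}

\begin{corollary}
\textsc{Optimal Lobbying} and \textsc{Optimal Weighted Lobbying} with $n\ge2$
issues can be solved in polynomial space and time
$2^{O(n\log^4n)}|I|^{O(1)}$.
\end{corollary}

\begin{proof}
Each voter is an item whose effect marks the issues on which she votes no. Let
$b_i\ge0$ be the number of further votes that issue $i$ needs. For each $i$, add
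$m$ free items whose effect is the negative of the $i$th unit vector. Apply
Theorem~\ref{thm:space} with $\Delta=1$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Under strict and average majority, the number of bits that must be guessed in
probabilistic lobbying depends neither on the size of the electorate nor on its
prices. The reason is that optimal $0/1$ solutions follow a short list of price
rules once a few derived issues have been added. These rules can be applied
without knowing which items they were made for, so they carry over to menus and
to read-once dynamic programs.

We have not optimized the degrees of our polynomials, and the true certificate
length remains open. In particular, we do not know whether a length nearly
linear in $\kappa$ is possible. Our proof of Theorem~\ref{thm:space} is limited
to two options per voter, and it would be interesting to obtain the same time
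and space bounds for general voter bribery. Finally, Theorem~\ref{thm:dp} does
not cover spanning trees or perfect matchings in general graphs. Do their
exact-weight versions have certificates of length polynomial in the bit length
of the weights and the logarithm of the size of the graph?

\end{document}
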